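\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\Prob{\mathbb{P}}
\def\norm#1{\lVert #1\rVert}
\def\ip#1#2{\langle #1,#2\rangle}
\def\ri{\operatorname{ri}} \def\clm{\operatorname{clm}}
\def\bs{\boldsymbol}
\def\ba{\bs{a}} \def\bb{\bs{b}} \def\bc{\bs{c}} \def\bd{\bs{d}} \def\be{\bs{e}}
\def\bff{\bs{f}} \def\bg{\bs{g}} \def\bh{\bs{h}} \def\bp{\bs{p}} \def\bu{\bs{u}}
\def\bv{\bs{v}} \def\bw{\bs{w}} \def\bx{\bs{x}} \def\by{\bs{y}} \def\bz{\bs{z}}
\def\bxi{\bs{\xi}} \def\bzeta{\bs{\zeta}} \def\bsigma{\bs{\sigma}}
\def\bA{\bs{A}} \def\bB{\bs{B}} \def\bE{\bs{E}} \def\bG{\bs{G}} \def\bH{\bs{H}}
\def\bI{\bs{I}} \def\bP{\bs{P}} \def\bR{\bs{R}} \def\bZ{\bs{Z}} \def\bGam{\bs{\Gamma}}

\begin{document}
\title{Too Many Faces to Keep Calm: Calmness Constants of Seminorms that Recover Sparse Vectors}
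\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The set of minimizers of a seminorm $\Omega$ subject to $\bA\bx=\bb$ is known to be calm in $\bA$ when the unit ball of $\Omega$ is a polyhedron, $\bA$ has full rank and the minimum is positive. We ask whether $\Omega$ can be chosen so that it recovers sparse vectors and has a small calmness constant for every $\bb$. For Gaussian measurements, no polyhedral choice works. More precisely, let $\bA$ be an $m\times n$ Gaussian matrix with $n\ge 2m$, and let $m$ be at least twice the number of measurements that a polyhedral seminorm needs for $s$-sparse vectors. If $s^2\gg m\log m$, then with probability $0.99$ the calmness constant exceeds $\exp(cs^2/m)$ for some unit vector $\bb$. The cause is polyhedrality and not sparse recovery. We give an explicit norm, independent of $\bA$, that recovers all $s$-sparse vectors from $\mathcal{O}(s\log(en/s))$ measurements and whose minimizer is Lipschitz in both $\bA$ and $\bb$ with constant $\mathcal{O}(\log s)$.
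\end{abstract}

\section{Introduction}
Many reconstruction methods choose a solution of an underdetermined system $\bA\bx=\bb$, where $\bA\in\R^{m\times n}$, by minimizing a seminorm:
\begin{equation}\label{eq:problem}
\min_{\bA\bx=\bb}\Omega(\bx).
\end{equation}
In compressed sensing $\Omega$ is the $\ell_1$ norm, and a Gaussian matrix with $m=\mathcal{O}(s\log(en/s))$ rows then recovers every $s$-sparse signal \cite{CRT,Donoho}. The total variation seminorm is another common choice. Both have polyhedral unit balls.

Neither $\bA$ nor $\bb$ is known exactly in practice. The classical robustness theorems \cite{CRT,Woj}, and their extension by Herman and Strohmer \cite{HS} to errors in $\bA$, compare the computed solution with a nearly sparse signal. Comparing the solutions of two nearby problems with arbitrary data is a different matter. Gutierrez, Lerman and Stewart \cite{GLS} proved that if $\Omega$ has a polyhedral unit ball, $\bA$ has full rank and the minimum is positive, then the solution set of \eqref{eq:problem} is calm in $\bA$. Their estimates involve principal angles between the constraint set and the faces of the ball. C\'anovas et al.~\cite{CHPT} studied the calmness modulus of fully perturbed linear programs. More recent works give Lipschitz estimates for regularized least squares \cite{BBH,SHN}, characterize isolated calmness of \eqref{eq:problem} in $\bb$ \cite{NPVV}, and bound Hoffman constants of sparse polyhedral regularizers \cite{CMY}. They take the regularizer as given, and their criteria and constants are expressed through the matrix and the active constraints.

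We ask how small the calmness constant can be made by \emph{choosing} $\Omega$, if \eqref{eq:problem} must still recover sparse vectors. Polyhedral norms are dense among all norms, so one might expect to lose nothing by staying within the class of \cite{GLS}. We show that the loss is exponential. Suppose, for example, that $s$, $m$ and $n$ are proportional and $\bA$ is Gaussian. Then every polyhedral seminorm that recovers sparse vectors has a worst-case calmness constant of at least $e^{cn}$, whatever the number and position of its faces. In contrast, an explicit nonpolyhedral norm achieves $\mathcal{O}(\log n)$.

We know of no earlier lower bound that covers the whole polyhedral class. The closest predecessor of the upper bound is due to Cohen et al.~\cite[Section 6]{CDPW}, who use Lipschitz extension to obtain stable decoders for compressed sensing. Such a decoder is built for one matrix and is stable in $\bb$. Ours is an instance of \eqref{eq:problem} with a fixed norm, and it is also stable in $\bA$.

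Section~\ref{sec:background} defines the quantities that we study and collects the tools that we need. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:conclusion} discusses extensions, sharpness and what remains open.

\section{Background}\label{sec:background}
Vectors and matrices are boldfaced. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm and $\bP_V$ for the Euclidean projection onto $V$. The vectors supported on an index set $I$ form the subspace $\R^I$, and $\bx_I=\bP_{\R^I}\bx$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Mathematical Formulation of the Question}
Let $S(\bA,\bb)$ be the solution set of \eqref{eq:problem}.
\begin{definition}
For $\bx\in S(\bA,\bb)$, the calmness constant $\clm(\bA,\bb,\bx)$ is the infimum of all $L$ for which there are neighborhoods $U$ of $\bA$ and $V$ of $\bx$ such that
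\[
d(\bx',S(\bA,\bb))\le L\norm{\bA'-\bA}\quad\text{for all }\bA'\in U,\ \bx'\in S(\bA',\bb)\cap V.
\]
\end{definition}
This constant scales linearly with $\bb$, so we measure the worst case by
\[
\Lambda_\Omega(\bA)=\sup\Big\{\frac{\clm(\bA,\bb,\bx)}{\norm{\bb}}\ \Big|\ \bb\neq\bs0,\ \bx\in S(\bA,\bb),\ \Omega(\bx)>0\Big\}.
\]
A \emph{standard Gaussian} vector or matrix has independent $N(0,1)$ entries. We call $\bA\in\R^{m\times n}$ a \emph{Gaussian measurement matrix} if $\sqrt m\,\bA$ is standard Gaussian.

\subsection{Seminorms that Recover Sparse Vectors}
The closed convex cone
\[
D(\bx)=\{\bh\mid \ip{\bu}{\bh}\le0\text{ for all }\bu\in\partial\Omega(\bx)\}
\]
contains every direction in which $\Omega$ does not increase at $\bx$. If it meets $\ker\bA$ only at the origin, then $S(\bA,\bA\bx)=\{\bx\}$, and consequently the range of $\bA^T$ meets $\partial\Omega(\bx)$. For a standard Gaussian $\bg$, the statistical dimension of this cone is
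\[
\delta(\bx)=\E\norm{\bP_{D(\bx)}\bg}^2=\E\,d(\bg,\R_+\partial\Omega(\bx))^2 .
\]
It locates the phase transition in the number of Gaussian measurements needed to recover $\bx$ \cite{ALMT}. The next definition asks for twice that number.
\begin{definition}
A seminorm is $(s,m)$-recovering if $\delta(\bx)\le m/2$ for every nonzero $s$-sparse $\bx$.
\end{definition}
The $\ell_1$ norm has this property for $m\ge Cs\log(en/s)$ \cite{CRPW}, and the one-dimensional total variation has it for $m\ge C\sqrt{sn}\log n$ \cite{CaiXu}. We use Gordon's theorem \cite{Gordon} in the following form (see \cite{ALMT,CRPW}).
\begin{theorem}\label{thm:gordon}
Fix $\bx$ and $t>0$, and let $\bG\in\R^{m\times n}$ be standard Gaussian. With probability at least $1-e^{-t^2/2}$, all $\bh\in D(\bx)$ satisfy
$\norm{\bG\bh}\ge(\sqrt{m-1}-\sqrt{\delta(\bx)}-t)\norm{\bh}$.
\end{theorem}

\subsection{Faces and Normal Cones}
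A seminorm with a polyhedral unit ball has the form $\Omega(\bx)=\max_{\bu\in Q}\ip{\bu}{\bx}$ for a polytope $Q$, and $\partial\Omega(\bx)$ is the face of $Q$ on which the maximum is attained. For a face $F$ of any polytope, the normal cone $N_F$ consists of the linear functionals that attain their maximum over the polytope at every point of $F$. Its span $T_F$ is the orthogonal complement of the direction space of $F$. Let $\ri$ denote the relative interior. A functional in $\ri N_F$ is maximized exactly on $F$, and a functional that is maximized at a point of $\ri F$ belongs to $N_F$.

\subsection{Gaussian Estimates}\label{sec:gauss}
We use the following standard bounds without further comment \cite{BLM,FR}.
\begin{enumerate}
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
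\item The singular values of a standard Gaussian $j\times l$ matrix, $j\le l$, are within $\sqrt j+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.
\item If $\bxi$ is uniform on the unit sphere of a $j$-dimensional subspace, then $\Prob(\ip{\bxi}{\bff}^2>t)\le2\exp(-jt/(2\norm{\bff}^2))$.
\item If the numbers $\lambda_i\in[0,1]$ have sum $\rho$, then $\Prob(\sum_i\lambda_ig_i^2\le\rho/2)\le e^{-\rho/16}$.
\end{enumerate}
We also use Anderson's inequality \cite{Anderson}: translating a symmetric convex set does not increase its measure under a centered Gaussian law.

Let $\chi_j$ denote the length of a standard Gaussian vector in $\R^j$, and put $\norm{X}_{L_0}=\exp\E\log|X|$, which is at most $\norm{X}_{L_1}$. The absolute value of a standard Gaussian $j\times j$ determinant is a product of independent variables $\chi_1,\dots,\chi_j$. Since $\E\chi_i^8=i(i+2)(i+4)(i+6)$ and $\E\log\chi_i^2\ge\log i-2/i$, we have
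\begin{equation}\label{eq:reverse}
\norm{\chi_1\cdots\chi_j}_{L_8}\le (ej)^C\norm{\chi_1\cdots\chi_j}_{L_0}.
\end{equation}

\subsection{Restricted Isometries}
The upper bound holds for a deterministic class of matrices. Put $\nu=n/m$ and $s_1=5\cdot2^{14}s$. We have not tried to optimize the constants.
\begin{definition}
A matrix $\bA\in\R^{m\times n}$ is admissible if all $\by\in\R^m$ and all $s_1$-sparse $\bz\in\R^n$ satisfy
\[
\tfrac14\sqrt\nu\,\norm{\by}\le\norm{\bA^T\by}\le2\sqrt\nu\,\norm{\by},\qquad
\tfrac34\norm{\bz}^2\le\norm{\bA\bz}^2\le\tfrac54\norm{\bz}^2 .
\]
\end{definition}
Suppose that $n\ge2m$ and $m\ge Cs\log(en/s)$. With probability at least $1-Ce^{-cm}$, a Gaussian measurement matrix has singular values within $1.02$ of $\sqrt\nu$, and its restricted isometry constant of order $s_1$ is at most $1/10$ \cite[Theorem 9.2]{FR}. On this event, every matrix within distance $1/50$ of it is admissible.

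Admissible matrices have the usual dual certificates. We include the short proof.
\begin{lemma}\label{lem:certificate}
Let $\bA$ be admissible, let $|T|\le s$, and let $\bsigma\in\R^T$ have entries $\pm1$ on $T$. There is $\bu^*$ in the range of $\bA^T$ with $\bu^*_T=\bsigma$, $\norm{\bu^*_{T^c}}_\infty\le1/2$ and $\norm{\bu^*}\le4\sqrt{s\nu}$.
\end{lemma}
\begin{proof}
By \cite[Theorem 6.13]{FR} and its proof, a restricted isometry constant of order $2s$ that is at most $1/4$ gives
\[
\ip{\bsigma}{\bh}\le\sqrt s\,\norm{\bh_T}\le\tfrac12\norm{\bh_{T^c}}_1+2\sqrt s\,\norm{\bA\bh}\quad\text{for all }\bh.
\]
The right-hand side is the support function of the set of all $\bw+\bA^T\by$ with $\bw\in\R^{T^c}$, $\norm{\bw}_\infty\le1/2$ and $\norm{\by}\le2\sqrt s$. This compact convex set therefore contains $\bsigma$, and we take $\bu^*=\bA^T\by$.
\end{proof}

\section{The Main Theorems and their Proofs}\label{sec:main}
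The first theorem applies to the entire polyhedral class.
\begin{theorem}\label{thm:lower}
Assume that $n\ge2m$, $1\le s\le n$, and $\Omega$ is an $(s,m)$-recovering seminorm on $\R^n$ with a polyhedral unit ball. If $\bA$ is a Gaussian measurement matrix, then for every $K\ge2$,
\[
\Prob\big(\Lambda_\Omega(\bA)\le K\big)\le C\,\frac{m\log(mK)}{s^2}.
\]
\end{theorem}
Thus, if $s^2\ge Cm\log(em)$, then $\Lambda_\Omega(\bA)\ge\exp(cs^2/m)$ with probability at least $0.99$. When $m$ has the order $s\log(en/s)$, the exponent has the order $s/\log(en/s)$.

For the second theorem, let $q$ be the least even integer with $q\ge\max(4,\log_2(s+1))$, and let $\varrho=16\sqrt{s\nu}$. Define
\begin{gather*}
\Phi(\bu)=\sum_{i=1}^n(2|u_i|-1)_+^q+\Big(\frac{\norm{\bu}}{\varrho}\Big)^q,\\
Q_*=\{\bu\mid\norm{\bu}_\infty\le1,\ \Phi(\bu)\le s+1\},\qquad
\Omega_*(\bx)=\max_{\bu\in Q_*}\ip{\bu}{\bx}.
\end{gather*}
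The set $Q_*$ is a symmetric convex body, so $\Omega_*$ is a norm. It depends only on $s$, $m$ and $n$.
\begin{theorem}\label{thm:upper}
Assume that $n\ge2m$, $1\le s\le n$ and $\Omega=\Omega_*$. If $\bA$ is admissible, then $S(\bA,\bb)$ is a single point for every $\bb$, and $S(\bA,\bA\bx)=\bx$ for every $s$-sparse $\bx$. If all matrices on the segment from $\bA$ to $\bA'$ are admissible, then for all $\bb$ and $\bb'$,
\begin{equation}\label{eq:lipschitz}
\norm{S(\bA,\bb)-S(\bA',\bb')}\le C\big(\sqrt q\,\norm{\bb-\bb'}+q\,\norm{\bb}\,\norm{\bA-\bA'}\big).
\end{equation}
If $m\ge Cs\log(en/s)$, then $\Omega_*$ is $(s,m)$-recovering, and a Gaussian measurement matrix satisfies $\Lambda_{\Omega_*}(\bA)\le C\log(s+1)$ with probability at least $1-Ce^{-cm}$.
\end{theorem}
In particular, $\Omega_*$ satisfies every hypothesis of Theorem~\ref{thm:lower} except polyhedrality.

Section~\ref{sec:face} reduces Theorem~\ref{thm:lower} to finding a suitable face $F$ for which $\bA|_{T_F}$ is nearly singular. We know nothing about the combinatorics of $Q$, so in Sections~\ref{sec:block}--\ref{sec:typical} we sample faces by means of random linear programs. Sections~\ref{sec:first}--\ref{sec:finish} apply the second moment method to these samples. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, which can be read separately.

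\subsection{A Transversal Face Bounds $\Lambda_\Omega$ from Below}\label{sec:face}
Local formulas for the solution on a fixed face are well known (see, e.g., \cite{VPF}). We need the following consequence.
\begin{lemma}\label{lem:face}
Let $F$ be a face of $Q$ such that $\bA|_{T_F}:T_F\to\R^m$ is invertible and the range of $\bA^T$ meets $\ri F$. Then every $\bx\in N_F$ with $\Omega(\bx)>0$ satisfies
\[
\Lambda_\Omega(\bA)\ge\norm{(\bA|_{T_F})^{-1}}\,\norm{\bx}/\norm{\bA\bx}.
\]
\end{lemma}
\begin{proof}
By continuity of the right-hand side we may assume that $\bx\in\ri N_F$. Put $\bb=\bA\bx$. The range of $\bA^T$ is complementary to the direction space $T_F^\perp$ of $F$. Hence, for $\bA'$ near $\bA$, the range of $\bA'^T$ meets $\ri F$ at some $\bu'$, and $\bx'=(\bA'|_{T_F})^{-1}\bb$ lies in $N_F$. If $\bA'\bz=\bb$, then
\[
\Omega(\bz)\ge\ip{\bu'}{\bz}=\ip{\bu'}{\bx'}=\Omega(\bx').
\]
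Equality forces $\bz\in N_F$ and thus $\bz=\bx'$. So $S(\bA',\bb)=\{\bx'\}$. The derivative of $\bx'$ at $\bA$ in the direction $\bE$ is $-(\bA|_{T_F})^{-1}\bE\bx$, and therefore $\clm(\bA,\bb,\bx)=\norm{(\bA|_{T_F})^{-1}}\norm{\bx}$.
\end{proof}

\subsection{$\Omega$ is Large on a Block of Coordinates}\label{sec:block}
Until the end of Section~\ref{sec:finish} we assume the hypotheses of Theorem~\ref{thm:lower} and write
\[
r=\lfloor s/2\rfloor,\qquad k=r^2/m,\qquad m'=m-r,\qquad n'=n-r.
\]
We may assume that $k\ge C_0\log(mK)$ for a large absolute constant $C_0$, since otherwise the theorem is trivial.

If the restriction of $\Omega$ to $\R^I$ is differentiable at $\bx\in\R^I$, then all subgradients of $\Omega$ at $\bx$ agree on $I$. In this case $D(\bx)$ contains a subspace of dimension $|I|-1$. Taking $|I|=s$ shows that $s-1\le m/2$. Hence $k\le r\le m/2\le m'$, and all these numbers are large.

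The zero seminorm is not $(s,m)$-recovering, so we can scale $\Omega$ to have maximum $1$ over the $r$-sparse unit vectors. Splitting a vector into $\lceil n/r\rceil$ blocks then gives
\begin{equation}\label{eq:Qradius}
\norm{\bu}\le\sqrt{2n/r}\quad\text{for all }\bu\in Q.
\end{equation}

\begin{lemma}\label{lem:block}
There is a set $J$ of $r$ coordinates such that $\ell:=\E\,\Omega(\bg_J)\ge\sqrt k/2$.
\end{lemma}
\begin{proof}
Let $\bx$ be an $r$-sparse unit vector with $\Omega(\bx)=1$, and let $D=D(\bx)$. The polar of $D$ is $\R_+\partial\Omega(\bx)$, which is closed because $\bs0\notin\partial\Omega(\bx)$. Moreau's decomposition gives $\bg=\bP_D\bg+\lambda\bu$, where $\lambda\ge0$, $\bu\in\partial\Omega(\bx)$ and the two terms are orthogonal. Since $\ip{\bu}{\bx}=1$, we have $\lambda=\ip{\bg-\bP_D\bg}{\bx}$, and so $\norm{\lambda}_{L_2}\le1+\sqrt{m/2}\le\sqrt m$. Moreover, $\norm{\lambda\bu}^2=\lambda\ip{\bu}{\bg}\le\lambda\,\Omega(\bg)$. Taking expectations,
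\[
3n/4\le n-\delta(\bx)\le\sqrt m\,\norm{\Omega(\bg)}_{L_2}.
\]
The vector $\bg$ is $n/r$ times the average of $\bg_J$ over all $J$ of size $r$. Hence some $J$ has $\norm{\Omega(\bg_J)}_{L_2}\ge\frac34\sqrt k$. As $\Omega$ is $1$-Lipschitz on $\R^J$, we get $\ell^2\ge9k/16-1\ge k/4$.
\end{proof}

\subsection{A Random Probe Selects a Face}\label{sec:probe}
We list the coordinates of $J$ first. Multiplying $\bA$ on the left by an orthogonal matrix changes neither $\Lambda_\Omega(\bA)$ nor $\bA^T\bA$. After a QR factorization of the first $r$ columns, we may thus assume that
\[
\bar\bA:=\sqrt m\,\bA=\begin{pmatrix}\bR&\bZ\\ \bs0&\bB\end{pmatrix},
\]
where $\bR\in\R^{r\times r}$ is invertible, $\bZ\in\R^{r\times n'}$ and $\bB\in\R^{m'\times n'}$ are standard Gaussian, and the three blocks are independent.

A \emph{probe} is a pair $(\bx,\bv)$ drawn independently of $\bA$ as follows. Choose a uniformly random set $I\subset J^c$ of size $r$, and a uniformly random point $\bz'$ of the unit ball of $\R^I$. Independently, choose standard Gaussian vectors $\bz\in\R^J$ and $\bv\in\R^{m'}$. Set $\bx=\bz+\bz'$, which is $s$-sparse. Almost surely all subgradients at $\bx$ agree on $J\cup I$, so
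\[
\partial\Omega(\bx)=\{\bp\}\times Q_{\bx},
\]
where $\bp\in\R^J$, $\norm{\bp}\le1$, and $Q_{\bx}\subset\R^{n'}$ is a polytope whose points agree on $I$. Put
\[
\bar\bp=\bR^{-T}\bp,\qquad\bc=\bZ^T\bar\bp.
\]
The vectors in the range of $\bar\bA^T$ with first block $\bp$ are exactly
\begin{equation}\label{eq:range}
\bar\bA^T(\bar\bp,\by)=(\bp,\bc+\bB^T\by),\qquad\by\in\R^{m'}.
\end{equation}
We associate with the probe the linear program
\begin{equation}\label{eq:lp}
\max\{\ip{\bv}{\by}\mid\bc+\bB^T\by\in Q_{\bx}\}.
\end{equation}
Call the probe \emph{regular} if $\bp\ne\bs0$ and there are a face $F$ of $Q_{\bx}$ and vectors $\bh\in\ri N_F$, $\bu\in\ri F$ and $\by\in\R^{m'}$ such that $\bB|_{T_F}:T_F\to\R^{m'}$ is invertible and
\begin{equation}\label{eq:change}
(\bv,\bc)=\Psi_F(\bh,\bu,\by):=(\bB\bh,\ \bu-\bB^T\by).
\end{equation}
We then write $T=T_F$. Note that $T\supset\R^I$.

\begin{lemma}\label{lem:regular}
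A regular probe determines $(F,\bh,\bu,\by)$ uniquely. Up to a null event, the probe is regular whenever $\bp\neq\bs0$ and $D(\bx)\cap\ker\bA=\{\bs0\}$.
\end{lemma}
\begin{proof}
The map $\Psi_F$ is affine on $T_F\times\operatorname{aff}F\times\R^{m'}$, and both this space and the target have dimension $m'+n'$. It is bijective exactly when $\bB|_{T_F}$ is. In that case each of its two components has Jacobian $|\det(\bB|_{T_F})|$, so $\Psi_F$ has Jacobian $\det(\bB|_{T_F})^2$.

For two quadruples as in the definition, $\ip{\bh}{\bu'-\bu}=\ip{\bv}{\by'-\by}=\ip{\bh'}{\bu'-\bu}$. The first expression is at most $0$ and the last is at least $0$, so both vanish. Hence $\bu'\in F$ and $\bu\in F'$, which gives $F=F'$. Uniqueness follows because $\Psi_F$ is injective.

If $D(\bx)\cap\ker\bA=\{\bs0\}$, then \eqref{eq:lp} is feasible by \eqref{eq:range}. Its feasible set is almost surely compact. The optimality conditions give \eqref{eq:change} with $\bu\in\ri F$ and $\bh\in N_F$ for some face $F$. If $\Psi_F$ is not bijective, or $\bh\notin\ri N_F$, then $(\bv,\bc)$ lies in a finite union of hyperplanes determined by $\bx$ and $\bB$. This has probability zero, since $(\bv,\bc)$ has a density given $(\bx,\bR,\bB)$ when $\bp\ne\bs0$.
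\end{proof}

Let $\bw\in\R^{m'}$ be one more standard Gaussian vector, independent of everything else and shared by all probes. Consider $j\in\{1,2\}$ independent probes, distinguished by subscripts. Let $\bGam$ be the $j\times j$ Gram matrix of the vectors $\bar\bp_i$. When the probes are regular, we put $\bH=\bI+\sum_{i\le j}\bh_i\bh_i^T$ and define their \emph{data} to be
\[
\mathcal D=\big(\bR,\ \bw,\ (\bx_i,F_i,\bh_i,\bu_i,\by_i)_{i\le j}\big).
\]
The next change of variables is of the kind used in probabilistic analyses of the simplex method \cite{Borgwardt,ST}. Its value here is that no trace of the other faces of $Q$ remains in the conditional law.

\begin{lemma}\label{lem:density}
On the event that the $j$ probes are regular and $\bGam$ is invertible, the conditional density of $\bB$ given $\mathcal D$ is proportional to
\[
\prod_{i\le j}\det(\bB|_{T_i})^2\,
\exp\Big(-\frac12\operatorname{tr}(\bB\bH\bB^T)-\frac12\sum_{i,l\le j}(\bGam^{-1})_{il}\ip{\bu_i-\bB^T\by_i}{\bu_l-\bB^T\by_l}\Big).
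\]
\end{lemma}
\begin{proof}
Given $\bR$, $\bw$ and the $\bx_i$, the matrix $\bB$, the vectors $\bv_i$ and the tuple $(\bc_i)_{i\le j}$ are independent and Gaussian. The last has covariance $\bGam\otimes\bI$. For fixed $\bB$, substitute \eqref{eq:change} for each probe. By Lemma~\ref{lem:regular}, this parametrizes the regular pairs $(\bv_i,\bc_i)$ bijectively, with Jacobian $\det(\bB|_{T_i})^2$. For almost every $\bB$, the parameter set is the disjoint union of $\ri N_F\times\ri F\times\R^{m'}$ over all faces $F$ of $Q_{\bx_i}$ with $\dim T_F=m'$. Since this set does not depend on $\bB$, the formula follows.
\end{proof}

\subsection{Typical Probes are Bounded and Separated}\label{sec:typical}
\begin{lemma}\label{lem:one}
With probability at least $1-Ce^{-ck}$, a probe is regular and satisfies
\begin{gather}
\Omega(\bx)\ge\ell/2,\quad \ip{\bp}{\bz}\ge\ell/2,\quad\norm{\bx}\le2\sqrt r,\quad\norm{\bA\bx}\le2\norm{\bx},\label{eq:typx}\\
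\norm{\by}^2\le C/r,\qquad\norm{\bh}^2\le Cm/k.\label{eq:typh}
\end{gather}
\end{lemma}
\begin{proof}
By Section~\ref{sec:gauss}, Lemma~\ref{lem:block} and Theorem~\ref{thm:gordon}, the following hold with the stated probability: the last two bounds in \eqref{eq:typx}, the bounds $\Omega(\bz)\ge3\ell/4$, $\norm{\bv}\le2\sqrt m$ and $\sigma_{\min}(\bar\bA)\ge\sqrt n/4$, and
\begin{equation}\label{eq:conic}
\norm{\bar\bA\bxi}\ge\tfrac18\sqrt m\,\norm{\bxi}\quad\text{for all }\bxi\in D(\bx).
\end{equation}
Since $\Omega(\bz')\le1$, we have $\Omega(\bx)\ge\Omega(\bz)-1$ and $\ip{\bp}{\bz}\ge\Omega(\bx)-1$. This proves \eqref{eq:typx}, and Lemma~\ref{lem:regular} gives regularity. The bound on $\by$ follows from \eqref{eq:Qradius}, \eqref{eq:range} and the bound on $\sigma_{\min}(\bar\bA)$.

To bound $\bh$, put $\hat\bh=(-\bR^{-1}\bZ\bh,\bh)$, so that $\bar\bA\hat\bh=(\bs0,\bv)$. Every $\bu'\in Q_{\bx}$ satisfies
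\[
\ip{(\bp,\bu')}{\hat\bh}\le\ip{(\bp,\bu)}{\hat\bh}=\ip{\by}{\bv},\qquad\ip{(\bp,\bu')}{\bx}=\Omega(\bx).
\]
Thus $\hat\bh-\lambda\bx\in D(\bx)$ for $\lambda=\ip{\by}{\bv}/\Omega(\bx)$. The bounds already proved give $\norm{\lambda\bx}\le C\sqrt{m/k}$. By \eqref{eq:conic}, $\norm{\hat\bh-\lambda\bx}\le16+16\norm{\lambda\bx}$. Hence $\norm{\bh}\le\norm{\hat\bh}\le C\sqrt{m/k}$.
\end{proof}

For two regular probes with $\bGam$ invertible, define
\[
\alpha_i=\ip{\by_i}{\bw}/\norm{\bw},\qquad\kappa=\sum_{i,l\le2}(\bGam^{-1})_{il}\,\alpha_i\alpha_l .
\]
\begin{lemma}\label{lem:two}
Let $0<\eta\le1/8$. With probability at least $1-Ce^{-c\eta k}$, both probes are regular and satisfy \eqref{eq:typh}, the matrix $\bGam$ is invertible, and
\begin{equation}\label{eq:typtwo}
\kappa\le\eta,\qquad\norm{\bP_{T_1}-\bP_{T_2}}_F^2\ge r/2.
\end{equation}
\end{lemma}
\begin{proof}
Outside an event of probability $Ce^{-ck}$, the conclusions of Lemma~\ref{lem:one} hold for both probes, $\norm{\bR}\le3\sqrt m$, and $|\ip{\bp_i}{\bz_l}|\le\ell/4$ for $i\ne l$. The last bound uses the independence of $\bp_i$ and $\bz_l$. Pairing $t_1\bp_1+t_2\bp_2$ with the $\bz_i$ for which $|t_i|$ is larger gives
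\[
\norm{t_1\bp_1+t_2\bp_2}\ge\frac{\ell}{8\sqrt r}\max(|t_1|,|t_2|).
\]
Hence $\bGam\succeq\frac{ck}{rm}\bI$. By \eqref{eq:typh} and the independence of $\bw$, we have $\alpha_i^2\le t$ except with probability $2e^{-cmrt}$. Taking $t=c\eta k/(rm)$ gives $\kappa\le\eta$.

The subspace $T_1$ is independent of $I_2$. For the coordinate vectors $\be_i$, $i\in J^c$, the numbers $\norm{\bP_{T_1^\perp}\be_i}^2$ lie in $[0,1]$ and have average $1-m'/n'\ge1/2$. By Hoeffding's inequality for sampling without replacement, their sum over $I_2$ is at least $r/4$, except with probability $e^{-r/8}$. Since $T_2\supset\R^{I_2}$ and $\dim T_1=\dim T_2$, we obtain $\norm{\bP_{T_1}-\bP_{T_2}}_F^2=2\norm{\bP_{T_1^\perp}\bP_{T_2}}_F^2\ge r/2$.
\end{proof}

\subsection{One Probe is Sometimes Unstable}\label{sec:first}
Put $|\bd|_{\bh}^2=\bd^T(\bI+\bh\bh^T)^{-1}\bd$, so that $|\bd|_{\bh}\le\norm{\bd}$. Fix $0<\epsilon<1$. We call a probe \emph{unstable} if it is regular and
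\[
|(\bB|_T)^{-1}\bw|_{\bh}\ge\sqrt{m'}/\epsilon .
\]
The leading constants in the first and second moments have to match, so we keep track of $\beta_0=\frac13\sqrt{2/\pi}$.

\begin{lemma}\label{lem:first}
A probe is unstable with probability at least
$\beta_0\epsilon^3(1-C/m-C\epsilon^2)-Ce^{-ck}$.
\end{lemma}
\begin{proof}
For a regular probe, let $\bw'$ be the projection of $\bw$ onto a hyperplane orthogonal to $\by$. We condition on everything except $\bw$ and apply Anderson's inequality. It shows that replacing $\bw$ by $\bw'$ does not increase the probability of instability.

Now condition on $\mathcal D$, with $j=1$. Write $\bB$ in an orthonormal basis of $\R^{m'}$ whose first vector is $\bw'/\norm{\bw'}$, and condition also on all rows except the first row $\ba$. Let $\bd$ span the line in $T$ that the other rows annihilate. Then $\det(\bB|_T)$ is proportional to $\ip{\ba}{\bd}$, and
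\[
(\bB|_T)^{-1}\bw'=\norm{\bw'}\,\bd/\ip{\ba}{\bd}.
\]
The vector $\bB^T\by$ does not involve $\ba$. By Lemma~\ref{lem:density}, the law of $\ba$ is therefore $N(\bs0,(\bI+\bh\bh^T)^{-1})$ reweighted by $\ip{\ba}{\bd}^2$. It follows that $|\ip{\ba}{\bd}|/|\bd|_{\bh}$ has exactly the law of $\chi_3$.

Given regularity, the probability of instability is thus at least $\Prob(\chi_3\le\epsilon\chi_{m'-1}/\sqrt{m'})$, where the two variables are independent. For all $t\ge0$ we have $\Prob(\chi_3\le t)\ge\beta_0(t^3-t^5/2)$. We conclude using $\E\chi_{m'-1}^3\ge(m'-1)^{3/2}$, $\E\chi_{m'-1}^5\le Cm'^{5/2}$ and Lemma~\ref{lem:one}.
\end{proof}

\subsection{Two Probes are Almost Independent}\label{sec:second}
The subspaces $T_1$ and $T_2$ may share most of their directions. We first show that their random null vectors are nevertheless far from parallel.
\begin{lemma}\label{lem:null}
Let $1\le j\le m$, and let $V_1,V_2\subset\R^{n'}$ be subspaces of dimension $j+1$ with $\norm{\bP_{V_1}-\bP_{V_2}}_F^2=\rho>0$. Let $\bG\in\R^{j\times n'}$ be standard Gaussian, and let $\bd_i$ be a unit vector in $V_i\cap\ker\bG$. Then $\Prob(|\ip{\bd_1}{\bd_2}|>1/4)\le m^Ce^{-c\rho}$.
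\end{lemma}
\begin{proof}
Up to sign, $\bd_1$ is uniform on the sphere of $V_1$. Put $\sigma=d(\bd_1,V_2)$. Then $\sigma^2$ has the law of $\sum_i\lambda_ig_i^2/\norm{\bg}^2$, where $\bg\in\R^{j+1}$, $\lambda_i\in[0,1]$ and $\sum_i\lambda_i=\rho/2\le j+1$. Hence $\sigma^2\ge c\rho/j$, except with probability $Ce^{-c\rho}$. Fix such a $\bd_1$.

By the linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW}, the conditional law of $\bG$ is that of $\bG_0\bP_{\bd_1^\perp}$, with $\bG_0$ standard Gaussian, reweighted by $|\det(\bG_0|_{V_1\cap\bd_1^\perp})|$. By Cauchy--Schwarz and \eqref{eq:reverse}, an event of unweighted probability $t$ has weighted probability at most $m^C\sqrt t$. It thus suffices to treat the unweighted law.

Choose a unit vector $\be\in V_2$ such that $V'=V_2\cap\be^\perp$ is orthogonal to $\bd_1$. The projection $\bP_{\bd_1^\perp}$ fixes $V'$ and maps $\be$ to a vector of length $\sigma$ orthogonal to $V'$. The null direction of $\bG_0$ in $\bP_{\bd_1^\perp}V_2$ is uniform. So $\bd_2$ is distributed as the direction of $(g_0/\sigma)\be+\bg'$, where $g_0\in\R$ and $\bg'\in V'$ are independent and standard Gaussian. In this representation, $|\ip{\bd_1}{\bd_2}|\le|g_0|/(\sigma\norm{\bg'})$. This can exceed $1/4$ only if $\norm{\bg'}^2<j/2$ or $|g_0|>c\sqrt\rho$. Each of these events has probability at most $Ce^{-c\rho}$.
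\end{proof}

\begin{lemma}\label{lem:second}
For $0<\eta\le1/8$, two independent probes are both unstable with probability at most
$\beta_0^2\epsilon^6(1+\eta)^6(1+C/m)+m^Ce^{-c\eta k}$.
\end{lemma}
\begin{proof}
Condition on data $\mathcal D$, with $j=2$, that satisfy the conclusions of Lemma~\ref{lem:two}. The remaining outcomes are covered by the error term.

\smallskip\noindent{\bf Reduction to one row:}
Choose an orthonormal basis of $\R^{m'}$ whose first vector is $\bw/\norm{\bw}$ and whose first three vectors span a space containing $\by_1$ and $\by_2$. In this basis, let $\ba$ be the first row of $\bB$, let $\bB_0$ consist of the next two rows, and let $\bB_1$ consist of the rest. Condition also on $\bB_0$, and put
\[
\tilde\ba=\bH^{1/2}\ba,\qquad\bG=\bB_1\bH^{1/2},\qquad V_i=\bH^{-1/2}(T_i\cap\ker\bB_0).
\]
Almost surely $\dim V_i=m'-2$. Let $\Delta_i$ be the determinant of the restriction to $V_i$ of the matrix with rows $\tilde\ba$ and $\bG$. It is a fixed nonzero multiple of $\det(\bB|_{T_i})$.

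In the exponent of Lemma~\ref{lem:density}, the quadratic part in $\ba$ is $-\frac12\ba^T(\bH+\kappa\bI)\ba$, and $\bB_1$ occurs only in the trace. Hence the law of $(\tilde\ba,\bG)$ is a Gaussian law $\Prob_0$ reweighted by $\Delta_1^2\Delta_2^2$. Under $\Prob_0$, the matrix $\bG$ is standard Gaussian, and $\tilde\ba$ is independent of $\bG$, with some mean and with covariance
\begin{equation}\label{eq:cov}
(1+\eta)^{-1}\bI\preceq(\bI+\kappa\bH^{-1})^{-1}\preceq\bI.
\end{equation}
All estimates below are uniform in the mean.

Let $\bd_i$ be a unit vector in $V_i\cap\ker\bG$, chosen as a function of $\bG$, and let $t_i=\ip{\tilde\ba}{\bd_i}$. Then $(\bB|_{T_i})^{-1}\bw=\norm{\bw}\bH^{1/2}\bd_i/t_i$. The symmetric matrix $\bH^{1/2}(\bI+\bh_1\bh_1^T)^{-1}\bH^{1/2}$ is similar to $\bI+(\bI+\bh_1\bh_1^T)^{-1}\bh_2\bh_2^T$. It therefore equals $\bI+\bff_1\bff_1^T$ for some $\bff_1$ with $\norm{\bff_1}\le\norm{\bh_2}$. Define $\bff_2$ in the same way, and put $\epsilon'=\epsilon\norm{\bw}/\sqrt{m'}$. Probe $i$ is unstable exactly when
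\begin{equation}\label{eq:unstable}
|t_i|\le\epsilon'\sqrt{1+\ip{\bff_i}{\bd_i}^2}.
\end{equation}

\smallskip\noindent{\bf The other rows are typical:}
Call $\bG$ \emph{good} if $|\ip{\bd_1}{\bd_2}|\le1/4$ and $\ip{\bff_i}{\bd_i}^2\le\eta$ for $i=1,2$. Both $T_i$ and $V_i$ contain $T_i\cap\ker\bB_0\cap\{\bh_1,\bh_2\}^\perp$, which has dimension at least $m'-4$. So $\norm{\bP_{T_i}-\bP_{V_i}}_F\le4$, and \eqref{eq:typtwo} gives $\norm{\bP_{V_1}-\bP_{V_2}}_F^2\ge r/4$. Under $\Prob_0$, each $\bd_i$ is uniform on the sphere of $V_i$ up to sign, while $\norm{\bff_i}^2\le Cm/k$ by \eqref{eq:typh}. Together with Lemma~\ref{lem:null}, this yields
\begin{equation}\label{eq:good}
\Prob_0(\bG\text{ is not good})\le m^Ce^{-c\eta k}.
\end{equation}

We next restore the weight. Under $\Prob_0$, $|\Delta_i|$ is a product of independent variables $Y\chi_1\cdots\chi_{m'-3}$, where $Y=\norm{\bP_{V_i}\tilde\ba}$. Let $\mu$ be the length of the mean of $\bP_{V_i}\tilde\ba$. By \eqref{eq:cov}, $\norm{Y}_{L_8}\le\mu+C\sqrt m$. The coordinate of $\bP_{V_i}\tilde\ba$ along its mean is Gaussian with mean $\mu$ and variance in $[1/2,1]$, so $\norm{Y}_{L_0}\ge c(1+\mu)$. With \eqref{eq:reverse} we obtain
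\[
\norm{\Delta_1\Delta_2}_{L_4}\le\norm{\Delta_1}_{L_8}\norm{\Delta_2}_{L_8}\le m^C\norm{\Delta_1\Delta_2}_{L_0}\le m^C\norm{\Delta_1\Delta_2}_{L_2}.
\]
By Cauchy--Schwarz, \eqref{eq:good} also holds for the weighted law, with new constants.

\smallskip\noindent{\bf A two-dimensional integral:}
Condition on a good $\bG$. The weight is now proportional to $t_1^2t_2^2$. Let $\tau_i$ be $t_i$ divided by its standard deviation under $\Prob_0$. Under $\Prob_0$, the pair $(\tau_1,\tau_2)$ is Gaussian with unit variances, some means $\mu_1,\mu_2$, and a correlation $\theta$. By \eqref{eq:cov}, $|\theta|\le(1+\eta)(1/4+\eta)\le1/2$. Therefore
\[
\E_0\,\tau_1^2\tau_2^2=\mu_1^2\mu_2^2+(\mu_1^2+\mu_2^2+4\theta\mu_1\mu_2)+1+2\theta^2\ge1+2\theta^2 .
\]
The density of the pair under $\Prob_0$ is at most $(2\pi\sqrt{1-\theta^2})^{-1}$. By \eqref{eq:cov} and \eqref{eq:unstable}, instability of probe $i$ implies $|\tau_i|\le(1+\eta)\epsilon'$. The weighted probability that both probes are unstable is thus at most
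\[
\frac{\big(\frac23(1+\eta)^3\epsilon'^3\big)^2}{2\pi\sqrt{1-\theta^2}\,(1+2\theta^2)}\le\beta_0^2(1+\eta)^6\epsilon'^6,
\]
because $(1-\theta^2)(1+2\theta^2)^2=1+3\theta^2-4\theta^6\ge1$. Finally, $\E\epsilon'^6\le\epsilon^6(1+C/m)$.
\end{proof}

\subsection{Some Probe is Unstable}\label{sec:finish}
We now complete the proof of Theorem~\ref{thm:lower}. Let $X$ be the conditional probability, given $\bA$ and $\bw$, that a probe is unstable and satisfies \eqref{eq:typx}. Then $\E X^2$ is at most the probability that two independent probes are both unstable.

Take $\epsilon=1/(mK)$ and $\eta=C_1\log(mK)/k$, where $C_1$ is a large absolute constant and $C_0\ge8C_1$. Then $1/m\le\eta\le1/8$, and the exponential error terms in Lemmas~\ref{lem:one}, \ref{lem:first} and \ref{lem:second} are at most $\epsilon^7$. These lemmas give
\[
\E X\ge\beta_0\epsilon^3(1-C/m),\qquad\E X^2\le\beta_0^2\epsilon^6(1+C\eta).
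\]
By Cauchy--Schwarz, $\Prob(X>0)\ge(\E X)^2/\E X^2\ge1-C\eta$. After enlarging $C$, we may also require that $\norm{\bw}\le2\sqrt{m'}$.

On this event, some regular probe satisfies \eqref{eq:typx} and $\norm{(\bB|_T)^{-1}}\ge1/(2\epsilon)$. The set $\hat F=\{\bp\}\times F$ is a face of $\partial\Omega(\bx)$ and hence of $Q$. We have $\bx\in N_{\hat F}$ and $T_{\hat F}=\R^J\times T$. By \eqref{eq:range}, the range of $\bA^T$ meets $\ri\hat F$. The restriction of $\bar\bA$ to $T_{\hat F}$ is block triangular with diagonal blocks $\bR$ and $\bB|_T$, so it is invertible, and its inverse has norm at least $1/(2\epsilon)$. Lemma~\ref{lem:face} gives $\Lambda_\Omega(\bA)\ge\sqrt m/(4\epsilon)>K$. Since $k\ge s^2/(9m)$, the theorem follows. \qed

\subsection{The Solution Map of $\Omega_*$ is Lipschitz}\label{sec:upper}
We turn to Theorem~\ref{thm:upper}, and no longer use the notation of Sections~\ref{sec:block}--\ref{sec:finish}. The body $Q_*$ is designed so that at most $s$ of the constraints $|u_i|\le1$ are active at any point. For each pattern of active constraints, Lemma~\ref{lem:certificate} supplies a point with the same pattern at which the curved constraint has slack. This slack will control the multiplier of the curved constraint.

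\subsubsection{$\Omega_*$ recovers sparse vectors}
Let $\bx$ have support $T$ with $|T|\le s$. Suppose that
\begin{equation}\label{eq:subgrad}
\bu_T=\operatorname{sign}(\bx),\qquad\norm{\bu_{T^c}}_\infty\le1/2,\qquad\norm{\bu}\le\varrho.
\end{equation}
Then $\bu\in Q_*$ and $\ip{\bu}{\bx}=\norm{\bx}_1\ge\Omega_*(\bx)$, so $\bu\in\partial\Omega_*(\bx)$. For admissible $\bA$, Lemma~\ref{lem:certificate} provides such a $\bu$ in the range of $\bA^T$. Hence $\bx\in S(\bA,\bA\bx)$.

To bound $\delta(\bx)$, put $\lambda^2=\frac{m}{16s}\max(1,\norm{\bg}^2/n)$. Let $\bu$ equal $\operatorname{sign}(\bx)$ on $T$, and elsewhere let it equal $\bg/\lambda$ clipped to $[-1/2,1/2]$. Then $\norm{\bu}^2\le s+16s\nu$, so \eqref{eq:subgrad} holds. Since $\E(|g_1|-t)_+^2\le e^{-t^2/2}$, we have
\[
\delta(\bx)\le\E\norm{\bg-\lambda\bu}^2\le2s+m/4+ne^{-m/(128s)}.
\]
This is at most $m/2$ when $m\ge128s\log(en/s)$.

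\subsubsection{Solutions are sparse up to a multiple of the dual vector}
Write $\phi(t)=(2|t|-1)_+^q$, $\psi(\bu)=(\norm{\bu}/\varrho)^q$ and $\gamma=q\norm{\bu}^{q-2}/\varrho^q$. Then
\begin{equation}\label{eq:psi}
\nabla\psi(\bu)=\gamma\bu,\qquad\gamma\bI\preceq\nabla^2\psi(\bu)\preceq q\gamma\bI.
\end{equation}
Let $\bA$ be admissible. A feasible $\bx$ is optimal exactly when it is normal to $Q_*$ at some point $\bu=\bA^T\by\in Q_*$. Put $T=\{i\mid|u_i|=1\}$ and $U=\{i\mid|u_i|>1/2\}$. Since the origin is a Slater point of $Q_*$, an optimal $\bx$ has the form
\begin{equation}\label{eq:kkt}
\bx=\bz+\lambda\nabla\Phi(\bu)=\bzeta+\mu\bu,\qquad\mu=\lambda\gamma.
\end{equation}
Here $\bz\in\R^T$, $z_iu_i\ge0$, $\lambda\ge0$, and $\lambda=0$ unless $\Phi(\bu)=s+1$. The vector $\bzeta$ has entries $z_i+\lambda\phi'(u_i)$, so $\bzeta\in\R^U$ and $\ip{\bzeta}{\bu}\ge0$.

We bound $|U|$ by the counting argument that is used for the support of LASSO solutions \cite{FTZ}. By the choice of $q$ we have $\norm{\bu}\le2\varrho$, and so $\norm{\by}\le128\sqrt s$. If $U$ contained $s_1$ indices, the squares of the corresponding entries of $\bu$ would sum to more than $s_1/4$. By admissibility this sum is at most $\frac54\norm{\by}^2\le s_1/4$. Hence $|U|<s_1$.

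Next, $\mu\norm{\bu}^2\le\ip{\bx}{\bu}=\ip{\bb}{\by}\le4\norm{\bb}\norm{\bu}/\sqrt\nu$, so $\sqrt\nu\mu\norm{\bu}\le4\norm{\bb}$. It follows that $\norm{\bA\bzeta}\le9\norm{\bb}$. Using admissibility once more,
\begin{equation}\label{eq:apriori}
\nu\mu\norm{\by}\le16\norm{\bb},\qquad\norm{\bx}\le C\norm{\bb}.
\end{equation}

\subsubsection{Solutions move slowly along curves}
\begin{lemma}\label{lem:speed}
Let $(\bA,\bb,\bx)$ depend semialgebraically on a parameter in $[0,1]$, with $\bA$ admissible and $\bx\in S(\bA,\bb)$ throughout. Then, at all but finitely many parameters,
\[
\norm{\dot\bx}\le C\big(\sqrt q\,\norm{\dot\bb}+q\,\norm{\bb}\,\norm{\dot\bA}\big).
\]
\end{lemma}
\begin{proof}
By semialgebraic selection and cell decomposition \cite{vdD}, we may choose $\by$, $\bz$ and $\lambda$ semialgebraically and then remove finitely many parameters so that the following holds on each remaining interval: all these functions are $C^1$, the sets $T$ and $U$ are constant, and $\lambda$ is either identically zero or positive. Put
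\[
\alpha=\norm{\bb}\norm{\dot\bA},\qquad\beta=\norm{\bA\dot\bx}\le\norm{\dot\bb}+C\alpha,
\]
where the inequality uses \eqref{eq:apriori}. Let $\bw$ be the derivative of $\mu\bu=\lambda\nabla\psi(\bu)$. Since $\dot\bzeta=\dot\bx-\bw$ is $s_1$-sparse and $\norm{\bA}\le2\sqrt\nu$,
\begin{equation}\label{eq:xdot}
\norm{\dot\bx}\le C(\beta+\sqrt\nu\,\norm{\bw}),\qquad\bw=\dot\lambda\gamma\bu+\lambda\nabla^2\psi(\bu)\dot\bu.
\end{equation}
This proves the lemma on the intervals where $\lambda=0$.

Assume now that $\lambda>0$. Then $\Phi(\bu)=s+1$ and $\bu\ne\bs0$. With $\bH=\nabla^2\Phi(\bu)$, differentiation gives
\begin{equation}\label{eq:diff}
\dot\bx=\dot\bz+\dot\lambda\nabla\Phi(\bu)+\lambda\bH\dot\bu,\qquad\dot\bu_T=\bs0,\qquad\ip{\nabla\Phi(\bu)}{\dot\bu}=0.
\end{equation}
Define $\mathcal E\ge0$ by $\mathcal E^2=\nu\lambda^2\gamma\,\dot\bu^T\bH\dot\bu$. By \eqref{eq:psi} and $\nabla^2\psi(\bu)\preceq\bH$,
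\begin{equation}\label{eq:energy}
\sqrt\nu\,\mu\norm{\dot\bu}\le\mathcal E,\qquad\sqrt\nu\,\norm{\lambda\nabla^2\psi(\bu)\dot\bu}\le\sqrt q\,\mathcal E.
\end{equation}

\smallskip\noindent{\bf Bounding $\dot\lambda$:}
Put $a=\norm{\bu}/\varrho$ and
\[
\Theta=\sum_{i\notin T}\phi(u_i)+a^q=s+1-|T|.
\]
This is a positive integer. Hence $|T|\le s$, and $a^j\le\Theta$ for $0\le j\le q$. Take $\bu^*$ from Lemma~\ref{lem:certificate} with $\bsigma=\bu_T$, and put $\bxi=\bu-\bu^*$. Then $\bxi_T=\bs0$, $\norm{\bxi}_\infty\le2$ and $\norm{\bxi}\le3\varrho$. For $i\notin T$, the bound $|u_i^*|\le1/2$ gives $\phi'(u_i)\xi_i\ge q\phi(u_i)$. Since also $\norm{\bu^*}\le\varrho/4$,
\[
\ip{\nabla\Phi(\bu)}{\bxi}\ge q\sum_{i\notin T}\phi(u_i)+qa^q-\tfrac14qa^{q-1}\ge\tfrac34q\Theta .
\]
Furthermore, $\phi''\le4q^2\phi^{1-2/q}$, and $s_1^{2/q}\le C$ by the choice of $q$. H\"older's inequality on $U\setminus T$ and \eqref{eq:psi} therefore give
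\[
\bxi^T\bH\bxi\le16q^2s_1^{2/q}\Theta^{1-2/q}+9q^2a^{q-2}\le Cq^2\Theta .
\]
As $\bxi$ lies in the range of $\bA^T$, we have $|\ip{\dot\bx}{\bxi}|\le12\beta\varrho/\sqrt\nu$. We pair the first identity in \eqref{eq:diff} with $\bxi$, note that $\ip{\dot\bz}{\bxi}=0$, and apply Cauchy--Schwarz to the form $\bH$. The result is
\[
q\Theta\,|\dot\lambda|\le C\Big(\frac{\beta\varrho}{\sqrt\nu}+\frac{q\sqrt\Theta\,\mathcal E}{\sqrt{\nu\gamma}}\Big).
\]
Both $\gamma\norm{\bu}\varrho=qa^{q-1}$ and $\gamma\norm{\bu}^2=qa^q$ are at most $q\Theta$. Hence $\sqrt\nu\,|\dot\lambda|\gamma\norm{\bu}\le C(\beta+\sqrt q\,\mathcal E)$. With \eqref{eq:xdot} and \eqref{eq:energy}, this gives
\begin{equation}\label{eq:xdot2}
\norm{\dot\bx}\le C(\beta+\sqrt q\,\mathcal E).
\end{equation}

\smallskip\noindent{\bf Bounding $\mathcal E$:}
We pair the first identity in \eqref{eq:diff} with $\dot\bu=\bA^T\dot\by+\dot\bA^T\by$ and use the other two identities to get
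\[
\mathcal E^2=\nu\mu\ip{\dot\bx}{\dot\bu}\le\nu\mu\big(\beta\norm{\dot\by}+\norm{\dot\bA}\norm{\by}\norm{\dot\bx}\big).
\]
Admissibility gives $\norm{\dot\by}\le4(\norm{\dot\bu}+\norm{\dot\bA}\norm{\by})/\sqrt\nu$. By \eqref{eq:apriori}, \eqref{eq:energy} and \eqref{eq:xdot2},
\[
\mathcal E^2\le4\beta\mathcal E+C\alpha(\beta+\norm{\dot\bx})\le4\beta\mathcal E+C\alpha(\beta+\sqrt q\,\mathcal E).
\]
Thus $\mathcal E\le C(\beta+\sqrt q\,\alpha)$, and \eqref{eq:xdot2} yields $\norm{\dot\bx}\le C(\sqrt q\,\beta+q\alpha)$. The lemma follows from the bound on $\beta$.
\end{proof}

We now complete the proof of Theorem~\ref{thm:upper}. For admissible $\bA$, the set $S(\bA,\bb)$ is nonempty and convex. Applying Lemma~\ref{lem:speed} to a segment in this set, with $\bA$ and $\bb$ fixed, shows that it is a single point. The map $S$ is semialgebraic. It is continuous on admissible matrices, because $\bx$ and $\by$ are locally bounded and the optimality condition is preserved under limits. Integrating Lemma~\ref{lem:speed} along the segments from $(\bA,\bb)$ to $(\bA',\bb)$ and from $(\bA',\bb)$ to $(\bA',\bb')$ gives \eqref{eq:lipschitz}. Finally, with the stated probability a Gaussian measurement matrix has a neighborhood of admissible matrices, and then $\Lambda_{\Omega_*}(\bA)\le Cq\le C\log(s+1)$. \qed

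\section{Conclusion}\label{sec:conclusion}
A polyhedral unit ball guarantees calmness, but in Gaussian compressed sensing it also forces an exponentially large worst-case constant. A suitably curved ball recovers sparse vectors from the optimal number of measurements with a logarithmic constant.

Two common modifications do not remove the obstruction. The first is to minimize $\frac12\norm{\bA\bx-\bb}^2+\lambda\Omega(\bx)$ with $\lambda>0$. Take the face $\hat F$ of Section~\ref{sec:finish}, a point $\bx\in\ri N_{\hat F}$, and $\by$ with $\bA^T\by\in\ri\hat F$. For $\bb$ near $\bA\bx+\lambda\by$, the minimizer is $(\bA|_{T_{\hat F}})^{-1}(\bb-\lambda\by)$. Its Lipschitz constant in $\bb$ therefore also exceeds $K$, for every $\lambda$. The second is to add a multiple of the Euclidean norm to $\Omega$. Away from the origin, this only translates the polytope $\partial\Omega(\bx)$ by a continuous function of $\bx$. The proofs of Lemma~\ref{lem:face} and Theorem~\ref{thm:lower} apply to the translated faces, provided that the sum is $(s,m)$-recovering.

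When $s$, $m$ and $n$ are proportional, the exponent in Theorem~\ref{thm:lower} has the correct order. Indeed, almost surely every $\ell_1$ minimizer for a matrix $\bA'$ near $\bA$ has the form $(\bA'_T)^{-1}\bb$, where $\bA'_T$ consists of $m$ columns. Hence $\Lambda_{\ell_1}(\bA)\le\max_{|T|=m}\norm{\bA_T^{-1}}^2$. Since $\Prob(\norm{\bA_T^{-1}}>t)\le Cm/t$ \cite{Edelman}, a union bound gives $\log\Lambda_{\ell_1}(\bA)\le Cm\log(en/m)$ with high probability.

Outside the proportional regime there is a gap between these two bounds, and Theorem~\ref{thm:lower} says nothing when $s^2\le m\log m$. Its proof also depends on the exact density in Lemma~\ref{lem:density}, so it does not cover Fourier measurements. Finally, we do not know whether some norm achieves the conclusions of Theorem~\ref{thm:upper} with an absolute constant in place of $q$.

\end{document}
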